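# SEARCH LINES AND NOISY OBSERVATIONS NEEDED TO FIND A STATIONARY POINT: THE MINIMAX RATE IN EVERY DIMENSION $r\ge 200$

Claude

*Autonomous unpublished manuscript*

Kushner and Gavin proposed to find a stationary point of a multimodal regression function by a sequence of noisy one-dimensional searches. We determine the best worst-case accuracy of such methods, up to a universal constant, in every dimension $r\ge200$. Suppose that the Hessian is bounded by $K$, the initial value exceeds the infimum by at most $\Delta$, and the noise variance is at most $\sigma^2$. To make the expected gradient norm at most $\varepsilon$, for $\varepsilon$ small relative to $(K\Delta)^{1/2}$, takes order $rK\Delta\varepsilon^{-2}$ lines and order $rK\Delta\varepsilon^{-2}+r^2\sigma^2K^3\Delta\varepsilon^{-6}$ observations. The lower bounds cover all adaptive and randomized rules, and the bound on lines holds even if each search reveals the function exactly on its whole line. A process with uniformly random directions, tuned to $K,\Delta,\sigma$, attains both orders at once.

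*Key words and phrases.* Stochastic approximation, Kiefer–Wolfowitz procedure, line search, minimax rate, stationary point, derivative-free optimization.

## 1. Introduction

The procedure of Kiefer and Wolfowitz (1952) seeks an extremum of a function $f$ from noisy observations of its values, using coefficients fixed in advance. Kesten (1958) let the coefficients respond to the data. Kushner and Gavin (1973) carried this idea to $R^r$ by arranging the work in cycles, each a search along one line. They assumed that $f$ is bounded below and has a bounded Hessian, but not that it is unimodal. Under an angle condition on the directions, and conditions on the noise and coefficients, they proved convergence to the stationary set or to infinity. Their motivation was that deterministic optimization gains much from good line searches and from directions other than the gradient.

How much can be gained under their assumptions on $f$? There are two costs to consider: the number $m$ of lines searched and the number $n$ of observations. We show that for $r\ge200$ and $m\le n$ the least attainable worst-case expected gradient norm is

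$$
(K\Delta)^{1/2}\min\Big\{1,\ \Big(\frac rm\Big)^{1/2}+\Big(\frac{r^2\sigma^2}{n\Delta^2}\Big)^{1/6}\Big\}, \tag{1.1}
$$

up to a factor bounded independently of all six parameters. This rate is attained by choosing directions at random and observing at two points of each line. In the worst case, therefore, no adaptive gain, refined line search or conjugate direction rule saves more than a universal factor in either cost. The factor does not grow with the dimension.

The upper bound is essentially known. See Nesterov and Spokoiny (2017) and Gratton, Royer, Vicente and Zhang (2015) for exact values, and Akhavan, Chzhen, Pontil and Tsybakov (2024) for noisy ones. Our contribution is the lower bound, with its factors $r$ and $r^2$ and with no relation imposed between dimension and accuracy.

Earlier lower bounds are of several kinds. For noisy values of strongly convex functions, Shamir (2013) found the factor $r^2$. Bounds of that type give $r^2\sigma^2K^2\varepsilon^{-4}$ here, which is too small by the factor $K\Delta\varepsilon^{-2}$. For multimodal functions, Carmon, Duchi, Hinder and Sidford (2020) and Arjevani et al. (2023) treated exact and noisy gradients, in a dimension growing like a power of $1/\varepsilon$. For exact gradients in a fixed dimension, Zhou, Liu and Suzuki (2026) proved that order $\varepsilon^{-2}$ queries are needed when $r\ge7$, and [7] obtains this up to logarithms when $r\ge6$. These gradient bounds carry no factor $r$ and do not cover the observation of a whole line. For recent lower bounds with exact function values, see Kerger (2026) on deterministic convex minimization, and Peng, Tang and Jia (2026) on the cost of determinism for nonconvex functions with small curvature trace.

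Some restriction on $r$ is necessary in (1.1). Hollender and Zampetakis (2023) showed that order $\varepsilon^{-1}$ exact values suffice in the plane. We have not tried to optimize the number 200.

The proof hides a random descending path, as do Aldous (1983) and Bubeck and Mikulincer (2020). As in Arjevani et al. (2023), the final bound is the number of links in the path times the cost of one link. The difficulty is that a long path lies in a deep valley, whose steep walls could reveal its direction cheaply. We build the valley from nested tubes, so that a typical link shows itself only through a signal of bounded size, apart from regions that are very hard to find.

## 2. Description of the process

Write $f_x$ and $f_{xx}$ for the gradient and Hessian of $f:R^r\to R$. Vectors carry the Euclidean norm and matrices the operator norm. Fix $K,\Delta>0$ and $\sigma\ge0$, and assume the following.

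**(A1)** $f$ is twice continuously differentiable, $|f_{xx}|\le K$ everywhere, and $f(0)-\inf f\le\Delta$.

**(A2)** Given the past, an observation at $x$ has a distribution $H(\cdot\mid x)$ with mean $f(x)$ and variance at most $\sigma^2$.

An *$(m,n)$-procedure*, $1\le m\le n$, performs at most $m$ cycles. In each cycle it selects any line in $R^r$ and observes at sequentially chosen points of that line. After at most $n$ observations in all, it reports any point $\hat X$. Every choice is a measurable function of the past and of an independent randomization, and may use $K,\Delta,\sigma$. Gradient estimates are allowed, and the lines used to form them are counted. Define

$$
\mathcal R(m,n)=\inf\ \sup\ E|f_x(\hat X)|,
$$

where the infimum is over $(m,n)$-procedures and the supremum is over $f,H$ satisfying (A1) and (A2).

An *ideal procedure* is given the exact restriction of $f$ to each line that it selects. Let $\mathcal R^0(m)$ be the corresponding minimax risk with $m$ lines. An ideal procedure can simulate any $(m,n)$-procedure under a known noise law. Put

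$$
\eta=\frac rm+\Big(\frac{r^2\sigma^2}{n\Delta^2}\Big)^{1/3}. \tag{2.1}
$$

The following process gives the upper bound. If $\eta\ge1$, report $\hat X=0$. Otherwise set

$$
m_1=\min(m,\lfloor n/2\rfloor),\quad q=\Big\lfloor \frac n{2m_1}\Big\rfloor,\quad \delta^2=3K\Delta\eta,\quad c=\frac\delta K,\quad a=\frac{r\Delta}{8m_1\delta^2}.
$$

Start at $X_1=0$. In cycle $k\le m_1$, draw $d_k$ uniformly from the unit sphere. Let $Y_k^\pm$ be the average of $q$ observations at $X_k\pm cd_k$, and put

$$
X_{k+1}=X_k-a\,d_k\,(Y_k^+-Y_k^-)/2c. \tag{2.2}
$$

Report one of $X_1,\dots,X_{m_1}$, chosen uniformly.

## 3. The main theorem

**THEOREM.** *There is a universal $c_0>0$ such that, under (A1) and (A2), for all $r\ge200$ and $1\le m\le n$,*

$$
c_0\,(K\Delta\min\{1,\eta\})^{1/2}\le\mathcal R(m,n)\le11\,(K\Delta\min\{1,\eta\})^{1/2}, \tag{3.1}
$$

$$
\mathcal R^0(m)\ge c_0\,(K\Delta\min\{1,r/m\})^{1/2}. \tag{3.2}
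$$

*The process of Section 2 satisfies the upper bound for every $r\ge2$. The lower bounds hold already for infinitely differentiable $f$ and independent normal errors.*

**COROLLARY 1.** *Let $r\ge200$ and $0<\varepsilon<c_0(K\Delta)^{1/2}$. Then $\mathcal R(m,n)\le\varepsilon$ requires*

$$
m\ge c_0^2\,rK\Delta\varepsilon^{-2},\qquad n\ge c_0^6\,r^2\sigma^2K^3\Delta\varepsilon^{-6}.
$$

*For $n\ge m$, the same two inequalities with larger universal constants are sufficient.*

The next corollary concerns a uniform version of the angle condition of Kushner and Gavin:

$$
P\{|d_k'f_x(X_k)|\ge\gamma_1|f_x(X_k)|\ \big|\ \text{past}\}\ge\gamma_2\qquad(k>k_0). \tag{3.3}
$$

By the Paley–Zygmund inequality, uniform random directions satisfy (3.3) with $\gamma_1^2\gamma_2=1/(24r)$. No learning period $k_0$ improves this order.

**COROLLARY 2.** *Let $r\ge200$. Suppose that an ideal procedure starts at $X_1=0$, searches the line through $X_k$ in a unit direction $d_k$, and achieves $f(X_{k+1})\le f(X_k)-(d_k'f_x(X_k))^2/2K$, as exact minimization does. If (3.3) holds with the same $\gamma_1,\gamma_2,k_0$ for every $f$ satisfying (A1), then $\gamma_1^2\gamma_2\le4/(c_0^2r)$.*

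**Remarks and outline of proof.** These are worst-case statements, and the unfavorable functions depend on $m$ and $n$. They do not deny the value of conjugate directions near a nondegenerate minimum, or of adaptive gains when $K,\Delta,\sigma$ are unknown. The constant $c_0$ given by the proof is very small.

Part 1 proves the upper bound. Parts 2 and 3 construct a function whose gradient can be small only where the last $r-1$ coordinates are near the endpoint of a path with $T$ links. Part 4 shows that the portion of the valley beyond a typical link is hard to hit. Part 5 selects a link on which a given procedure spends little effort. Parts 6 and 7 show that the procedure cannot pass this link without order $r$ lines, or order $r^2\sigma^2$ observations. Part 8 restores the scale.

**PROOF OF THEOREM.**

**Part 1. The upper bound.** Condition (A1) gives $|f_x(0)|^2\le2K\Delta$, which settles the case $\eta\ge1$. Let $\eta<1$. Then $m_1\ge m/3$ and $qm_1\ge n/4$. Hence $Ka\le1/8$ and $\delta^6\ge r^2\sigma^2K^3\Delta/(qm_1)$.

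Fix $x$, and write $g=|f_x(x)|$ and $D(d)=[f(x+cd)-f(x-cd)]/2c$. By the divergence theorem, $rE[D(d)d]$ is the average of $f_x$ over the ball of radius $c$ about $x$ (see [8]). It is therefore within $Kc$ of $f_x(x)$.

The function $D$ is odd, and its gradient in $d$ has norm at most $g+Kc$. The Poincaré inequality on the sphere gives

$$
ED(d)^2\le(g+Kc)^2/(r-1)\le4(g^2+K^2c^2)/r.
$$

This use of concentration comes from [19] and [1]. The noise in the difference quotient of (2.2) has conditional mean zero and variance at most $\sigma^2/(2qc^2)$. Given $X_k=x$, Taylor's formula yields

$$
\begin{aligned}
Ef(X_{k+1})-f(x)&\le-\frac a{2r}(g^2-K^2c^2)+\frac{Ka^2}2\Big[\frac{4(g^2+K^2c^2)}r+\frac{\sigma^2}{2qc^2}\Big]\\
&\le-\frac a{4r}g^2+\frac{3a}{4r}K^2c^2+\frac{Ka^2\sigma^2}{4qc^2}.
\end{aligned}
$$

Summing over the cycles,

$$
E|f_x(\hat X)|^2\le\frac{4r\Delta}{am_1}+3K^2c^2+\frac{rKa\sigma^2}{qc^2}\le36\delta^2=108K\Delta\eta .
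$$

**Part 2. The path and its tubes.** From now on $r\ge200$ and $x=(t,y)\in R\times R^{r-1}$. Let $\lambda_{-1}=\Lambda$ be a large power of 2, and let $\lambda_{k+1}$ be the least power of 2 that is at least $\lambda_k^{5/4}$. For $k\ge0$ put $M_k=2^k\lambda_k/\lambda_0$. Then $M_0=1$, and $M_{k+1}/M_k$ is an integer between $2\lambda_k^{1/4}$ and $4\lambda_k^{1/4}$.

We shall use finitely many inequalities of the forms $A2^k\le\lambda_k^\alpha$ (all $k\ge-1$) and $\sum_k\lambda_k^{-\alpha}\le1/A$, with numerical $A,\alpha>0$. Fix $\Lambda$ so large that they all hold. In particular,

$$
\sum_{k\ge0}\lambda_k^{-r/40}\le\Big(\sum_{k\ge0}\lambda_k^{-1/40}\Big)^r\le e^{-2r}. \tag{3.4}
$$

Also fix a smooth nondecreasing function $S$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Constants $C,C_1,\dots$ depend only on $\Lambda$ and $S$, and so are universal.

The *level* $\ell(j)$ of an integer $j\ge1$ is the largest $k$ such that $M_k$ divides $j$. Put $t_0=0$ and $t_j=t_{j-1}+\lambda_{\ell(j)}$, and call $[t_{j-1},t_j]$ the $j$th *link*. Since $\sum_k\lambda_k/M_k=2\lambda_0$,

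$$
t_j\le2\lambda_0j,\qquad t_{a+M_k-1}-t_a=t_{M_k-1}\le2^{k+1}\lambda_k\quad\text{if }M_k\mid a. \tag{3.5}
$$

Let $u_1,u_2,\dots$ be unit vectors in $R^{r-1}$. Let $\pi(j)$ be the largest multiple of $M_{\ell(j)+1}$ below $j$, and define

$$
z_0=0,\qquad z_j=z_{\pi(j)}+\lambda_{\ell(j)}u_j/60 .
$$

Suppose $M_k\mid a$ and $a\le j<a+M_k$. Iterating $\pi$ leads from $j$ to $a$ through distinct levels below $k$, so

$$
|z_j-z_a|\le\lambda_{k-1}/30. \tag{3.6}
$$

Comparing $z_j$ and $z_{j-1}$ with $z_{\pi(j)}$ gives $|z_j-z_{j-1}|\le\lambda_{\ell(j)}/20$. Define a path by $\Gamma(t)=0$ for $t\le0$ and

$$
\Gamma(t_{j-1}+s\lambda_{\ell(j)})=z_{j-1}+(2s-s^2)(z_j-z_{j-1}),\qquad0\le s\le1 .
$$

Its speed is at most $1/10$, and it arrives at each $z_j$ with speed zero. For $j\ge0$ set

$$
\begin{aligned}
\Gamma_j(t)&=\int_0^1\Gamma((t-s)\wedge t_j)\,S'(s)\,ds,\\
h_j(t)&=\tfrac12\int_0^1\big[-(t-s)+5(t-s-t_j)^+\big]S'(s)\,ds,\\
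V_j(t,y)&=h_j(t)+(1+|y-\Gamma_j(t)|^2)^{1/2}.
\end{aligned}
$$

Thus $h_j'=-\frac12+\frac52S(t-t_j)$, and $V_j$ is a valley that descends until $t_j$ and then turns upward. We have $|\Gamma_j'|\le1/10$ and $|\Gamma_j''|\le C$, so the first two derivatives of $V_j$ are bounded by $C$. Because the arrival speed is zero, $|\Gamma_j''|\le1/\lambda_{\ell(j)}$ for $j\ge1$ and $t\ge t_{j-1}+1$.

For $j<l$, let $\psi$ be the function $t\wedge t_l-t\wedge t_j$ averaged against $S'$ as above. Then $h_j-h_l=5\psi/2$ and $|\Gamma_l-\Gamma_j|\le\psi/10$. Hence

$$
0\le V_j-V_l\le3(t-t_j)^+,\qquad|\Gamma_l-\Gamma_j|\le(t-t_j)^+/10. \tag{3.7}
$$

For $j\ge1$ of level $k$, define

$$
e_j=t_{j+M_k-1}+\lambda_{k-1},\qquad J_j=[t_{j-1}-1,\ e_j+\lambda_{k-1}],\qquad w_j(t)=(t-t_{j-1}+\Lambda)^{0.9}.
$$

The $j$th *tube* is $U_j=\{(t,y):t\in J_j,\ |y-\Gamma_j(t)|\le w_j(t)\}$. By (3.5), $|J_j|+\Lambda\le2^{k+2}\lambda_k$. So on $J_j$,

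$$
10\le w_j\le\lambda_k^{0.91},\qquad0<w_j'\le1/10,\qquad|w_j''|+|\Gamma_j''|\le C/w_j. \tag{3.8}
$$

Let $\theta_j$ vanish off $U_j$, and on $U_j$ put

$$
\theta_j=S(t-t_{j-1}+1)\Big[1-S\Big(\frac{t-e_j}{\lambda_{k-1}}\Big)\Big]\Big[1-S\Big(\frac{2|y-\Gamma_j(t)|}{w_j(t)}-1\Big)\Big]. \tag{3.9}
$$

This function is smooth on $R^r$. Set $U_0=R^r$ and $\theta_0=1$. The tubes are nested in the following sense.

**(N1)** *If $1\le j<l$ and $t\in J_j$, then $|\Gamma_l(t)-\Gamma_j(t)|\le w_j(t)/8$. If also $t\in J_l$, then $w_l(t)\le w_j(t)/8$.*

**(N2)** *Let $M_k\mid a$, $l>a$, $x\in U_l$ and $t<t_{a+M_k-1}+\lambda_{k-1}$. Then $\theta_a=1$ near $x$, and $t-t_a\le2^{k+2}\lambda_k$. The condition on $t$ is automatic when $l<a+M_k$, so in that case $U_l\subset U_a$.*

To prove (N1), let $k=\ell(j)$. If $t<t_j-1$, then $\Gamma_l(t)=\Gamma_j(t)$ and $t\notin J_l$. Otherwise $w_j(t)\ge\lambda_k^{0.9}\ge8\lambda_{k-1}$. From time $t_j$ to the end of $J_j$, (3.6) and the speed bound keep $\Gamma$ within $\lambda_{k-1}/30+\lambda_{k-1}/5$ of $z_j$. This gives the first assertion.

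If $t\in J_l$ as well, then $t_{l-1}\le t+1<t_{j+M_k}$, so $l\le j+M_k$. When $l<j+M_k$ we have $\ell(l)<k$, and (3.8) gives $w_l(t)\le\lambda_{k-1}$. When $l=j+M_k$ we have $w_l(t)\le(3\lambda_{k-1})^{0.9}\le\lambda_{k-1}$.

In (N2), the bound on $t-t_a$ follows from (3.5). If $a\ge1$, then $t_{a-1}<t<e_a$, since $\ell(a)\ge k$. Also $|y-\Gamma_a(t)|\le w_a(t)/4$ by (N1). So $\theta_a=1$ near $x$. Finally, let $l<a+M_k$. Then $k'=\ell(l)<k$, $l+M_{k'}\le a+M_k$ and $2\lambda_{k'-1}<\lambda_{k-1}$. Thus every $t\in J_l$ satisfies the stated condition.

**Part 3. The function.** Define

$$
F_0=V_0,\qquad F_j=(1-\theta_j)F_{j-1}+\theta_jV_j. \tag{3.10}
$$

Wherever $\theta_a=1$ and $j\ge a$, the value of $F_j$ is a convex combination of $V_a,\dots,V_j$. In particular $F_{j-1}\ge V_j$, by (3.7). Moreover,

$$
F_j=F_{j-1}\quad\text{on }\{t\le t_{j-1}\}. \tag{3.11}
$$

Indeed, at points of $U_j$ in this half-space, (N2) with $a=j-1$ and $k=0$ gives $F_{j-1}=V_{j-1}=V_j$.

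*For every $T\ge1$ and all unit vectors $u_j$, the smooth function $F=F_T$ satisfies*

$$
F(0)-\inf F\le2\lambda_0T,\qquad|F_{xx}|\le C_1,\qquad|F_x(t,y)|\ge\tfrac16\ \text{ if }|y-z_T|>4. \tag{3.12}
$$

The first bound follows from $F(0)=V_0(0)\le3/2$, $F\ge V_T\ge1-t_T/2$ and (3.5).

*The Hessian.* By continuity we may assume that $t$ is not one of the $t_j$. Call $l\in[1,T]$ *active* if $x\in U_l$ and $t>t_{l-1}$. Inactive steps of (3.10) change nothing near $x$.

For active $l$, the first factor of (3.9) is 1 near $x$. By (N1), so is the third, except possibly for the largest active $l$. So is the second, unless $t\in[e_l,e_l+\lambda_{\ell(l)-1}]$. For $l$ of level $k$, this interval lies inside link $l+M_k$, at distances $\lambda_{k-1}$ to $2\lambda_{k-1}$ from its left end. The intervals for different $l$ are therefore disjoint.

Let $a\le T$ be the largest index with $\theta_a=1$ near $x$. We have shown that at most two active indices exceed $a$. If they are $l<l'$, then near $x$

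$$
F=V_a-\theta_l(1-\theta_{l'})(V_a-V_l)-\theta_{l'}(V_a-V_{l'}). \tag{3.13}
$$

If there are fewer, set the missing $\theta$'s equal to zero.

For active $l$, put $\beta_l=\min(w_l(t),\lambda_{\ell(l)-1})\ge1$. By (3.8), the gradient and Hessian of $\theta_l$ at $x$ are bounded by $C/\beta_l$ and $C/\beta_l^2$. These bounds are free of $r$, since the third factor of (3.9) is a fixed radial function of $(y-\Gamma_l)/w_l$. We claim that

$$
(t-t_a)^+\le C\beta_l^2. \tag{3.14}
$$

Let $k$ be the least integer in $[0,\ell(l)]$ with $t-t_{l-1}<\lambda_{k-1}$, or $k=\ell(l)+1$ if there is none. Let $a'$ be the largest multiple of $M_k$ below $l$. In the first case $l=a'+M_k$, and in the second $l<a'+M_k$. In both cases (N2) applies to $a'$. Hence $a\ge a'$ and $t-t_a\le2^{k+2}\lambda_k$.

For $k=0$ this bound is a constant. For $k\ge1$ we have $t-t_{l-1}\ge\lambda_{k-2}$ and $\ell(l)\ge k-1$. Since $\lambda_k\le5\lambda_{k-2}^{25/16}$, it follows that $\beta_l^2\ge\lambda_{k-2}^{1.8}\ge2^{k+2}\lambda_k$. This proves (3.14).

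By (3.7) and (3.14), the differences of $V$'s in (3.13) are at most $C\min(\beta_l,\beta_{l'})^2$ at $x$. Their first two derivatives are at most $C$. The product rule now gives $|F_{xx}|\le C_1$.

*The gradient.* Suppose first that $\rho=|y-\Gamma_T(t)|\ge3$. Put $v=(y-\Gamma_T(t))/\rho$, and let $\partial$ denote the derivative at $x$ along $(1,v)$. Let $j\le T$. If $t\ge t_j+1$, then $\partial V_j\ge2-1$. Otherwise $|\Gamma_T-\Gamma_j|\le1/10$ by (3.7), and

$$
\partial V_j\ge-\frac12-\frac1{10}+\frac{\rho-0.1}{(1+(\rho+0.1)^2)^{1/2}}\ge\frac14 .
$$

We show by induction that $\partial F_j\ge1/4$. By (3.11), only the case $x\in U_j$, $t>t_{j-1}$ needs attention. There

$$
\partial F_j=(1-\theta_j)\,\partial F_{j-1}+\theta_j\,\partial V_j-(F_{j-1}-V_j)\,\partial\theta_j ,
$$

so it suffices to prove $\partial\theta_j\le0$.

The first factor of (3.9) is locally constant, and the second is nonincreasing in $t$. The third is a nonincreasing function of $\zeta=|y-\Gamma_j|/w_j$, which varies only for $1/2\le\zeta\le1$. In that range (N1) gives $|\Gamma_T-\Gamma_j|\le|y-\Gamma_j|/4$. So the cosine between $v$ and $y-\Gamma_j$ exceeds $0.9$, and

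$$
w_j\,\partial\zeta\ge0.9-|\Gamma_j'|-w_j'>0 .
$$

The induction is complete, and $|F_x|\ge1/(4\sqrt2)>1/6$.

Now suppose that $\rho<3$ and $|y-z_T|>4$. Then $t<t_T$, because $|\Gamma_T(t)-z_T|\le1/10$ for $t\ge t_T$. On the open set $\{t<t_T,\ \rho<3\}$ we have $F=V_T$. To see this, take the least $j\ge0$ with $t\le t_j$; at such a point $\theta_j=1$ and $V_j=\dots=V_T$. The derivative of $V_T$ along $(1,\Gamma_T'(t))$ is $-1/2$ there. This completes the proof of (3.12).

**Part 4. The later tubes are hard to hit.** For $i\ge1$ and $k\ge0$, let $b_k$ be the least multiple of $M_k$ exceeding $i$, and put $a_k=b_{k+1}-M_{k+1}$. Call $i$ *regular* if $\ell(i)=0$ and $b_0<b_1<\cdots$.

The equality $b_k=b_{k+1}$ means that $i$ has one of the last $M_k$ residues modulo $M_{k+1}$. So at most $T/M_1+T\sum_kM_k/M_{k+1}\le T/6$ positive integers below $T$ are irregular. For $T\ge2$, at least $T/3$ are regular.

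For regular $i$ define

$$
D_k=\bigcup_{b_k\le j<b_{k+1}}U_j,\qquad R_k=\{x\in U_{a_k}:\ t_{a_k}-1\le t\le t_{b_{k+1}}\}.
$$

The sets $R_k$ are determined by $u_1,\dots,u_{i-1}$, since $a_k<i$. Also $\bigcup_kD_k=\bigcup_{j>i}U_j$.

Apply (N2) to $a_k$, with $k+1$ in place of $k$. It gives $D_k\subset R_k$ and $U_i\subset R_0$. Together with (3.7) and $3\cdot2^{k+3}\lambda_{k+1}\le\lambda_k^{3/2}$, it also gives, for $T>i$,

$$
(F_T-F_i)^2\le\sum_k\lambda_k^3\,I_{D_k}\ \text{ everywhere},\qquad|F_{i-1}-V_i|\le\lambda_0^{3/2}\ \text{ on }U_i. \tag{3.15}
$$

*Fix a regular $i$ and $u_1,\dots,u_{i-1}$. Let the remaining $u_j$ be independent, and uniform on the sphere for $j>i$. Let $u_i=v+\rho\tilde u$, where $\tilde u$ is uniform on the unit sphere of a subspace $L$ of dimension at least $0.9r$, and $v\perp L$ and $\rho\ge1/2$ are fixed. Then every fixed line, and hence every fixed point, satisfies*

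$$
P\{\text{it meets }D_k\}\le\lambda_k^{-r/20}. \tag{3.16}
$$

A uniform $u_i$ is included, with $v=0$ and $\rho=1$.

We first cover the $y$-projection of $D_k$ by at most $\lambda_k^2$ balls of a special form. Each has center $A+Wu_h$ and radius at most $\frac12\lambda_k^{-0.07}W$. Here $h\ge i$ and $W>0$ are nonrandom, and $A$ does not depend on $u_h$.

By (N2), it suffices to cover the tubes $U_b$ with $b$ a multiple of $M_k$ in $[b_k,b_{k+1})$. Each such $b$ has level $k$. Put $s=t-t_{b-1}$ and $\mu=\lambda_{\max(k-1,0)}$. Note that $\mu^{0.9}\ge\Lambda$ and $\mu\ge(\lambda_k/2)^{0.8}$.

The part of $U_b$ with $s\le\mu^{0.9}$ projects into the ball of radius $\mu^{0.9}$ about $z_{b-1}$. If $k=0$, take $h=b-1\ge i$, which has level 0. If $k\ge1$, take $h=b-M_{k-1}$. This index has level $k-1$, and regularity gives $h\ge b_{k-1}>i$. In either case $z_{b-1}=A+(\mu/60)u_h$, so the ratio of the radius to $W$ is $60\mu^{-0.1}$.

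Cut the rest of $J_b$ into intervals of length 1, the last possibly shorter. The part of $U_b$ over an interval with right endpoint $t$ projects into the ball of radius $w_b(t)+1$ about $\Gamma_b(t)$. Here $\Gamma_b(t)=A+Wu_b$ with $W\ge\min(s-1,\lambda_k)/60$. For $s\le\lambda_k$ the ratio is at most $240s^{-0.1}\le240\mu^{-0.09}$. For $s>\lambda_k$ it is at most $240\lambda_k^{-0.09}$, by (3.8).

All these ratios are at most $\frac12\lambda_k^{-0.07}$. The number of balls is at most $(M_{k+1}/M_k)(2^{k+2}\lambda_k+2)\le\lambda_k^2$. This is the required covering.

Take one ball, and condition on all the vectors except $u_h$. If $h=i$, project onto $L$. If $h>i$, use $R^{r-1}$ and $u_h$ in place of $L$ and $\tilde u$. The projected line can meet the ball only if $\tilde u$ is within $\vartheta=\lambda_k^{-0.07}$ of a fixed two-dimensional subspace of $L$. The squared distance to this subspace has the beta distribution with parameters $(\dim L-2)/2$ and 1, so the probability is $\vartheta^{\dim L-2}$. Finally, $2-0.07(0.9r-2)\le-r/20$ for $r\ge200$. This proves (3.16).

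**Part 5. A neglected link.** Let all the $u_j$ be independent and uniform, and let $T\ge2$. Parts 5–7 prove the following statement.

*There is a universal $c_1\in(0,1/2]$ with this property. Suppose that a procedure applied to $F=F_T$ either*

(I) *sees $F$ exactly on $m$ lines, where $1\le m\le c_1rT$, or*

(II) *takes $n$ observations at arbitrary points, with independent $N(0,\sigma^2)$ errors, where $1\le n\le c_1r^2\sigma^2T$.*

*Then*

$$
P\{|F_x(\hat X)|<1/6\}\le1/10. \tag{3.17}
$$

By conditioning on its randomization, we may take the procedure to be deterministic. Let $\hat y$ be the $y$-component of $\hat X$, and say that the procedure *succeeds* if $(t_T,\hat y)\in U_T$. By (3.12) and (3.8), the event in (3.17) implies success.

In case (I), append a last line through $(t_T,\hat y)$. Call the lines or points *queries*, and let $\nu$ be their number. Thus $\nu=m+1$ or $\nu=n$. Put $\omega=\nu/T$. For regular $i<T$ we define counts $N_k(i)$ satisfying

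$$
\sum_iN_k(i)\le2M_{k+1}\nu. \tag{3.18}
$$

In case (II), $N_k(i)$ is the number of queries in $R_k$. A point belongs to $R_k$ for at most two values of $a_k$, and each value arises from at most $M_{k+1}$ indices $i$. This gives (3.18).

In case (I), let $\tau_j$ be the index of the first line that meets $\bigcup_{l\ge j}U_l$, or $\nu+1$ if there is none. This sequence is nondecreasing. Let $N_k(i)$ count the lines with index below $\tau_{i+1}$ that meet $R_k$. Since $R_k\subset U_{a_k}$, we have $N_k(i)\le\tau_{i+1}-\tau_{a_k}$. Each increment $\tau_{j+1}-\tau_j$ enters this bound for at most $M_{k+1}$ indices $i$, so (3.18) holds again.

Averaging (3.18) over the regular indices produces a nonrandom regular $i<T$ with

$$
E\sum_k\lambda_k^{-2}N_k(i)\le6\omega\sum_kM_{k+1}\lambda_k^{-2}\le\omega/100 .
$$

Fix this $i$. By Markov's inequality, with probability at least $0.99$,

$$
N_k(i)\le\omega\lambda_k^2\quad\text{for every }k. \tag{3.19}
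$$

It remains to show that success and (3.19) occur together with probability at most $0.09$.

Condition on $u_1,\dots,u_{i-1}$, so that the $R_k$ are fixed. The *censored procedure* follows the original one, with one exception. After naming a query, it stops without observing it if observing it would bring the number of observed queries meeting some $R_k$ above $\omega\lambda_k^2$.

**Part 6. Exact lines.** In case (I), run the censored procedure on $F_i$ instead of $F_T$. Suppose that the original run succeeds and satisfies (3.19). Then $\tau_{i+1}\le\nu$, and $F_T=F_i$ on all earlier lines. So the censored run names the same first $\tau_{i+1}$ lines, and one of them meets some $D_k$. We bound the probability of this last event.

On a line that misses $R_0$ we have $F_i=F_{i-1}$, which is known. On any line, $F_i$ depends on $u_i$ only through $|y-\Gamma_i(t)|^2$, and only for $t>t_{i-1}$. For such $t$, write $\Gamma_i(t)=A(t)+W(t)u_i$. The functions $A$ and $W$ are known, and $A(t)$ lies in the span of $z_{i-2},z_{i-1},z_{\pi(i)}$, with $z_{-1}=0$. Since

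$$
|y-\Gamma_i|^2=|y-A|^2-2W(y-A)'u_i+W^2,
$$

the run is determined by three initial inner products with $u_i$, and two more for each observed line that meets $R_0$. If $c_1\le1/(400\lambda_0^2)$, their number is at most $3+2\omega\lambda_0^2\le r/40$.

Orthonormalize these adaptively chosen vectors as they arise, and add further ones until exactly $\lfloor r/40\rfloor$ coordinates of $u_i$ have been revealed. By rotation invariance and induction, the revealed values are distributed as the first $\lfloor r/40\rfloor$ coordinates of a uniform unit vector. Given them, $u_i=v+\rho\tilde u$. Here $v$ is the revealed component, $\rho^2=1-|v|^2$, and $\tilde u$ is uniform on the unit sphere of the unrevealed subspace, whose dimension exceeds $0.9r$. Since $E|v|^2\le r/(40(r-1))$, Markov's inequality gives $P\{\rho<1/2\}\le0.04$.

Given the revealed values, the named lines are fixed. At most $\omega\lambda_k^2+1$ of them meet $R_k$, and the others cannot meet $D_k$. Also $\omega\le r$. When $\rho\ge1/2$, (3.16) and (3.4) bound the conditional probability of meeting some $D_k$ by

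$$
\sum_k(\omega\lambda_k^2+1)\lambda_k^{-r/20}\le(r+1)e^{-2r}<0.01 .
$$

This proves (3.17) in case (I).

**Part 7. Noisy observations.** In case (II), pad a stopped run with pure noise, so that the data always form a vector $Y\in R^n$. Consider three joint laws of $(u_j)_{j\ge i}$ and $Y$ for the censored procedure. Under $P$ the regression function is $F_T$. Under $P_1$ it is $F_i$. Under $Q$ the two marginals are those of $P_1$, but they are independent.

Let $X_s$ denote the observed points, and put

$$
Z=\sigma^{-2}\sum_s(F_T-F_i)^2(X_s).
$$

Let $G$ be the event that either $Z>1/100$, or the censored procedure finishes and succeeds. It suffices to prove $P(G)\le0.09$.

Under $Q$, the queries and the output are independent of the unknown vectors. By censoring, (3.15), (3.16) and (3.4),

$$
E_QZ\le\omega\sigma^{-2}\sum_k\lambda_k^{5-r/20}\le r^2e^{-2r}.
$$

Since $U_T\subset\bigcup_kD_k$, success has $Q$-probability at most $e^{-2r}$. Therefore

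$$
Q(G)\le(100r^2+1)e^{-2r}\le e^{-r}. \tag{3.20}
$$

Next we bound the Kullback–Leibler divergence $I=\mathrm{KL}(P_1\|Q)$, which is the mutual information of $u_i$ and $Y$ under $P_1$. We use the logarithmic Sobolev inequality of Mueller and Weissler (1982). For the uniform probability on the unit sphere of $R^{r-1}$ and smooth $p>0$, it states that

$$
\int p\log p-\Big(\int p\Big)\log\int p\le\frac1{2(r-2)}\int\frac{|\nabla p|^2}{p}. \tag{3.21}
$$

For earlier bounds on mutual information in terms of Fisher information, see [3].

Apply (3.21) to the likelihood $p(u_i)$ of $Y$, and integrate over $Y$. The score is

$$
\sigma^{-2}\sum_s(Y_s-F_i(X_s))\nabla_{u_i}F_i(X_s),
$$

a sum of martingale differences. Hence

$$
I\le\frac1{2(r-2)\sigma^2}\,E_{P_1}\sum_s|\nabla_{u_i}F_i(X_s)|^2 .
$$

In $F_i=F_{i-1}+\theta_i(V_i-F_{i-1})$, the vector $u_i$ enters only through $\Gamma_i$, with a coefficient of at most $\lambda_0/60$. So (3.15) gives $|\nabla_{u_i}F_i|\le C_2$. This gradient vanishes off $R_0$, and at most $\omega\lambda_0^2$ observations lie in $R_0$. If $c_1$ is small enough, then

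$$
I\le\frac{C_2^2\lambda_0^2c_1r^2}{2(r-2)}\le\frac r{100}.
$$

The data processing inequality gives $I\ge P_1(G)\log(1/Q(G))-\log2$. With (3.20), this yields $P_1(G)\le0.02$.

To return to $P$, introduce a law $P_2$. Under it, an observation has mean $F_T(X_s)$ if the partial sum of $Z$, including the current term, is at most $1/100$. Otherwise it has mean $F_i(X_s)$. The chain rule for normal observations gives $\mathrm{KL}(P_1\|P_2)\le1/200$. By Pinsker's inequality, $P_2(G)\le P_1(G)+1/20$.

The densities of $P$ and $P_2$ coincide on $\{Z\le1/100\}$, which contains the complement of $G$. Thus $P(G)=P_2(G)\le0.07$. This proves (3.17) in case (II).

**Part 8. Scaling.** Put

$$
\alpha=\frac\Delta{2\lambda_0T},\qquad\beta=\Big(\frac{\alpha C_1}K\Big)^{1/2},\qquad f(x)=\alpha F_T(x/\beta).
$$

By (3.12), $f$ satisfies (A1) for every choice of the $u_j$. Observing $f$ with $N(0,\sigma^2)$ errors is equivalent to observing $F_T$ with $N(0,\sigma^2/\alpha^2)$ errors. So (3.17) applies to every $(m,n)$-procedure, provided that

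$$
m\le c_1rT\qquad\text{or}\qquad n\le4c_1\lambda_0^2\,r^2\sigma^2T^3/\Delta^2. \tag{3.22}
$$

One of the two terms in (2.1) is at least $\eta/2$. Hence (3.22) holds with $T=\lceil C_3/\min\{1,\eta\}\rceil$, for a suitable $C_3\ge2$. Averaged over the $u_j$, the risk is then at least

$$
\frac9{10}\cdot\frac16\cdot\frac\alpha\beta=\frac3{20}\Big(\frac{K\Delta}{2\lambda_0C_1T}\Big)^{1/2}\ge c_0(K\Delta\min\{1,\eta\})^{1/2}.
$$

The supremum over $f$ is at least this average, which proves (3.1). For ideal procedures, use case (I) with $r/m$ in place of $\eta$. This gives (3.2). ∎

**PROOF OF THE COROLLARIES.** If $\mathcal R(m,n)\le\varepsilon<c_0(K\Delta)^{1/2}$, then (3.1) gives $\eta\le\varepsilon^2/(c_0^2K\Delta)$. Conversely, $\eta\le\varepsilon^2/(121K\Delta)$ is sufficient. Corollary 1 follows from (2.1).

Under the hypotheses of Corollary 2, the total decrease of $f$ is at most $\Delta$, so

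$$
\gamma_1^2\gamma_2\sum_{k>k_0}E|f_x(X_k)|^2\le2K\Delta .
$$

Take $m=\max(2k_0,r)$, and report $X_k$ for an index $k$ chosen uniformly from $(k_0,m]$. Then $\gamma_1^2\gamma_2\,\mathcal R^0(m)^2\le4K\Delta/m$. Comparison with (3.2) gives $\gamma_1^2\gamma_2\le4/(c_0^2r)$. ∎
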